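\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\bet}{\boldsymbol\eta}

\begin{document}

\title{\bf When should the images be taken?\\ Optimal sampling schedules for Laplace deconvolution over Laguerre--Sobolev balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the choice of observation times in Laplace deconvolution, the inverse problem behind Dynamic Contrast Enhanced imaging. The kernel is known, has order $r\ge1$ at the origin and satisfies a stability condition. The errors are Gaussian, and the risk is the maximal mean integrated squared error on the half-line over a Laguerre--Sobolev ball of smoothness $s$. For schedules of at most $n$ times in $[0,T]$, at least $\delta$ apart, we find the order of the minimax risk uniformly in $n$, $\delta$ and $T$. If only $n$ is limited, the order is $n^{-2s/(2s+\max(2,2r-1))}$, with an extra logarithmic factor at $r=3/2$. The best equispaced grid gives only $n^{-2s/(2s+2r+1)}$. For $r<3/2$ we also obtain the exact asymptotic constant and an optimal sampling density.

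When $s$ is unknown, one geometric schedule, the same for all these kernels, has the best adaptive rate among schedules fixed in advance. Adaptation divides the effective sample size by $\log n$ if $r<3/2$ and by $\log^2n$ if $r>3/2$. At $r=3/2$ it does not change the rate.
\end{abstract}

\section{Introduction}

A function $f$ on $[0,\infty)$ is to be recovered from the measurements
\begin{equation}\label{model}
y_i=q(t_i)+\sigma\varepsilon_i,\qquad q(t)=(g*f)(t)=\int_0^t g(t-\tau)f(\tau)\,d\tau ,
\end{equation}
where $g$ and $\sigma>0$ are known and the $\varepsilon_i$ are independent standard Gaussian variables. In Dynamic Contrast Enhanced (DCE) imaging, $y_i$ is the enhancement of a voxel in the image taken at time $t_i$, the kernel $g$ is the arterial input, and $f$ describes how long the contrast agent stays in the tissue. We say that $g$ has order $r$ if it behaves like $t^{r-1}$ at zero; Assumption (G) below makes this precise.

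Comte, Cuenod, Pensky and Rozenholc (2017) solve \eqref{model} by expansion over the Laguerre functions. They name three things that limit an exam: radiation, the acquisition technique and duration. We represent these by the number $n$ of images, the least delay $\delta$ between two images, and the length $T$ of the window. In that paper the times $t_i$ are given. Here we ask what they should be, and how much a good choice gains.

\subsection*{Statistical approaches}

Abramovich, Pensky and Rozenholc (2013) obtain minimax rates over ordinary Sobolev balls when all gaps are at most a multiple of $T/n$. Comte {\it et al.} (2017) prove an oracle inequality for a general design. They evaluate the variance of the estimator with $m$ terms under a regularity condition on the design, and find the order $Tm^{2r}/n$. Vareschi (2015) works with noisy Laguerre coefficients at noise level $\sigma\sqrt{T/n}$. For squared error on a Laguerre--Sobolev ball of smoothness $s$, his minimax rate is $(T/n)^{s/(s+r)}$ up to logarithms. Benhaddou, Pensky and Rajapakshage (2019) extend this to functions of time and space. All these rates describe data spread evenly over the window.

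\subsection*{Design approaches}

Imaging times have been optimized numerically for parametric perfusion models; see, e.g., Prevost, Buckley and Alexander (2010). In nonparametric inverse problems, the closest work is that of Biedermann, Bissantz, Dette and Jones (2011). They minimize the integrated risk of Tikhonov and spectral cut-off estimators over the design, and in most of their examples the uniform design, or a simple modification of it, is very efficient. Efromovich (2008) combines the choice of design with sharp minimax estimation in direct regression on an interval. Pensky and Sapatinas (2010) show that the choice of channels can change the rate in periodic multichannel deconvolution, with equispaced times in each channel.

Solodky and Volynets (2027) find order-optimal nonuniform grids for recovering derivatives on Sobolev--Laguerre classes. Their errors are bounded and deterministic and their loss is a weighted uniform norm. Errors then do not average out, so the allocation problem studied here does not arise.

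\subsection*{Current results}

Under Assumption (G), we minimize the maximal risk on a Laguerre--Sobolev ball jointly over schedules and estimators. When only the number of images is limited, the orders are as follows.
\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{l|ccc}
 & 1\le r<3/2 & r=3/2 & r>3/2\\ \hline
\text{best equispaced grid, $s$ known} & n^{-\frac{2s}{2s+2r+1}} & n^{-\frac{s}{s+2}} & n^{-\frac{2s}{2s+2r+1}}\\
\text{best schedule, $s$ known} & n^{-\frac{s}{s+1}} & \big(\frac{\log^2n}{n}\big)^{\frac{s}{s+1}} & n^{-\frac{2s}{2s+2r-1}}\\
\text{best fixed schedule, $s$ unknown} & \big(\frac{\log n}{n}\big)^{\frac{s}{s+1}} & \big(\frac{\log^2n}{n}\big)^{\frac{s}{s+1}} & \big(\frac{\log^2n}{n}\big)^{\frac{2s}{2s+2r-1}}
\end{array}
\]
Thus, for $r>3/2$, a good schedule has the same effect on the rate as lowering the order of the kernel by one. For every $r>1$, the last two rows are faster by a power of $n$ than $(T/n)^{s/(s+r)}$, even if $T$ is held constant in that formula. The constraints on spacing and duration add the terms $\delta^{s/(s+r)}$ and $T^{-2s}$ to the second row.

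The threshold $3/2$ has a simple explanation. The first $m$ Laguerre functions resolve cells of the form $(l^2/m,(l+1)^2/m)$, $1\le l\le m$. If $n_l$ images fall in cell $l$, inverting the convolution there contributes about $(m/l)^{2r-1}/n_l$ to the variance. The best allocation is $n_l\propto l^{1/2-r}$. It gives the total $Z_m^2/n$, where
\begin{equation}\label{Zm}
Z_m=\sum_{l=1}^m\Big(\frac ml\Big)^{r-1/2}\asymp
\begin{cases} m, & r<3/2,\\ m\log(2m), & r=3/2,\\ m^{r-1/2}, & r>3/2.\end{cases}
\end{equation}
Most images go to times of order $m$ when $r<3/2$, and to times of order $1/m$ when $r>3/2$. The proofs show that no schedule and no estimator can improve on this count.

Section~\ref{s:est} describes the estimator and bounds its error for a general schedule. Section~\ref{s:known} treats known smoothness and Section~\ref{s:adapt} unknown smoothness. Section~\ref{s:disc} discusses the scope of the results. The theorems are proved in Section~\ref{s:proofs}, and three lemmas on Laguerre functions in the Appendix.

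\section{Laguerre deconvolution for a general schedule}\label{s:est}

\subsection{Notations and assumptions}

We choose the unit of time so that the Laguerre functions are $\phi_k(t)=e^{-t/2}L_k(t)$, $k\ge0$. Write $f^{(k)}=\int f\phi_k$, $\mathbf f_m=(f^{(0)},\dots,f^{(m-1)})^T$ and $f_m=\sum_{k<m}f^{(k)}\phi_k$. Both the norm of $L_2(0,\infty)$ and the Euclidean norm are denoted by $\|\cdot\|$. For $s,L>0$, the Laguerre--Sobolev norm (see Bongioanni and Torrea (2009)) and the maximal risk are
\[
\|f\|_s^2=\sum_{k\ge0}(k+1)^{2s}|f^{(k)}|^2,\qquad
R(\hat f,s)=\sup_{\|f\|_s\le L}\EE_f\|\hat f-f\|^2 .
\]
The letters $c,C$ and the symbol $\asymp$ involve positive constants that may depend on $g,\sigma,L$ and $s$, but never on $n,m,\delta$ or $T$. They can be chosen uniformly for $s$ in a compact subset of $(0,\infty)$.

Let $G$ be the Laplace transform of $g$, and put $e_r(t)=t^{r-1}e^{-t/2}/\Gamma(r)$. The following assumption is in force throughout.

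\begin{itemize}
\item[{\bf (G)}] For some real $r\ge1$, one has $g=e_r*\mu$, where $\mu$ is a finite signed measure on $[0,\infty)$ whose convolution inverse $\nu$ exists and is also a finite signed measure on $[0,\infty)$.
\end{itemize}

It implies that $g\in L_1\cap L_2$ and
\begin{equation}\label{Gsize}
|G(i\omega)|^2\asymp(\omega^2+1/4)^{-r},\qquad\omega\in\mathbb R .
\end{equation}

Assumption (G) covers the kernels in Section 3 of Comte {\it et al.} (2017). For those kernels $r$ is an integer, $g^{(j)}(0)=0$ for the derivatives of order $j<r-1$, $g^{(r-1)}(0)\ne0$, both $g$ and its $r$th derivative are integrable, and $G(p)\ne0$ for $\Re p\ge0$. Then $(p+1/2)^rG(p)$ is the transform of a nonzero atom at zero plus an integrable function, and it has no zeros in $\Re p\ge0$. Such a measure has an inverse of the same form, by the half-line Paley--Wiener theorem (Gripenberg, Londen and Staffans (1990), Theorem 2.4.1).

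It also covers the gamma variates $t^{r-1}e^{-bt}$ with real $r\ge1$ and $b>0$. Indeed, $(p+1/2)/(p+b)$ is a finite product of factors $1+b_1/(p+b_2)$ with $|b_1|<b_2$, and the binomial series for the powers $\pm r$ of each factor converges in total variation.

For $n\ge2$, $0\le\delta\le1$ and $1\le T\le\infty$, let $\mathcal D(n,\delta,T)$ be the set of schedules of at most $n$ finite times in $[0,T]$ with mutual distances at least $\delta$. Our main object is
\[
R^*(n,\delta,T)=\inf_{\mathcal D(n,\delta,T)}\ \inf_{\hat f}\ R(\hat f,s).
\]
Schedules are fixed in advance unless we call them {\it sequential}. In a sequential schedule each time may depend on the earlier observations, and the constraints must hold for every outcome.

\subsection{The estimator}

Let $\mathbf G_m$ be the $m\times m$ lower triangular Toeplitz matrix with first column $(g^{(0)},g^{(1)}-g^{(0)},\dots)^T$, formed from the Laguerre coefficients of $g$. The method of Comte {\it et al.} (2017) rests on the identity $\mathbf q_m=\mathbf G_m\mathbf f_m$. Equivalently,
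\begin{equation}\label{dual}
\mathbf f_m=\int_0^\infty q(t)\bet_m(t)\,dt,\qquad
\bet_m=(\eta_0,\dots,\eta_{m-1})^T=\mathbf G_m^{-1}(\phi_0,\dots,\phi_{m-1})^T .
\end{equation}
Since $\mathbf G_m$ is triangular, $\eta_k$ does not depend on $m$.

We keep this inversion but replace their least squares fit of $\mathbf q_m$ by the quadrature of Gasser and M\"uller (1979). For times $0=t_0<t_1<\dots<t_N$, let $J_i=(t_{i-1},t_i]$ and set
\begin{equation}\label{est}
\widehat{\mathbf f}_m=(\hat f^{(0)},\dots,\hat f^{(m-1)})^T=\sum_{i=1}^Ny_i\int_{J_i}\bet_m(t)\,dt,\qquad
\hat f_m=\sum_{k<m}\hat f^{(k)}\phi_k .
\end{equation}

\subsection{The error of the estimator}

Let $\mathbf A_m$ be the $m\times N$ matrix with columns $\int_{J_i}\bet_m$, and let $\rho_m$ be its spectral norm. Put $\Delta(t)=|J_i|$ for $t\in J_i$, $\Delta_{\max}=\max_i|J_i|$, and
\[
V_m=\int_0^{t_N}\Delta(t)\,\|\bet_m(t)\|^2dt .
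\]

\begin{proposition}\label{p:risk}
For every $f\in L_2(0,\infty)$, one has $\widehat{\mathbf f}_m-\mathbf f_m=\mathbf b_m+\sigma\mathbf A_m\boldsymbol\varepsilon$, where $\mathbf b_m$ is deterministic and
\[
\Tr(\mathbf A_m\mathbf A_m^T)\le V_m,\qquad
\|\mathbf b_m\|^2\le C\|f\|^2\big(\Delta_{\max}V_m+9^me^{-t_N/2}\big).
\]
In particular, if $\Delta_{\max}\le1$ and $t_N\ge7m$, then $R(\hat f_m,s)\le C(m^{-2s}+V_m)$.
\end{proposition}

The cost of a gap at time $t$ is therefore governed by $\|\bet_m(t)\|$. Define
\[
\alpha=\frac{2r+1}{4},\qquad \kappa_m(t)=\Big(\frac tm+\frac1{m^2}\Big)^{-\alpha}.
\]

\begin{lemma}\label{l:eta}
For all $m\ge1$, $t\ge0$ and unit vectors $\mathbf c\in\mathbb R^m$,
\begin{gather}
\|\bet_m(t)\|\le C\min\{\kappa_m(t),\,3^me^{-t/4}\},\label{eta1}\\
\int_0^\infty(t+1/m)\,(\mathbf c^T\bet_m(t))^2\,dt\le Cm^{2r-1}.\label{eta2}
\end{gather}
\end{lemma}

Direct integration gives
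\begin{equation}\label{kint}
\int_0^\infty\kappa_m^2\asymp m^{2r},\qquad Y_m:=\int_0^{8m}\kappa_m\asymp Z_m .
\end{equation}

\section{Optimal schedules for known smoothness}\label{s:known}

\subsection{The order of the minimax risk}

Put $\gamma=\max(2,2r-1)$ and
\[
\psi_n(s)=(\ell_n/n)^{\frac{2s}{2s+\gamma}},\qquad
\ell_n=\begin{cases}1,& r\ne3/2,\\ \log^2n,& r=3/2.\end{cases}
\]

\begin{theorem}\label{t:rate}
Under Assumption {\rm(G)}, for every $s>0$ and uniformly in $n\ge2$, $0\le\delta\le1$ and $1\le T\le\infty$,
\begin{equation}\label{main}
R^*(n,\delta,T)\asymp\psi_n(s)+\delta^{\frac s{s+r}}+T^{-2s}.
\end{equation}
The lower bound also holds for sequential schedules.
\end{theorem}

When the right-hand side is small, it is attained by \eqref{est} with a suitable $m$ and with gaps of order
\begin{equation}\label{gap}
d(t)=\max\Big\{\delta,\ \frac{Y_m}{n\,\kappa_m(t)}\Big\},\qquad 0\le t\le8m .
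\end{equation}
So the sampling density is proportional to $(t+1/m)^{-(2r+1)/4}$, except where this would exceed the speed of the scanner.

\begin{corollary}\label{c:equi}
Under Assumption {\rm(G)}, the infimum of $R(\hat f,s)$ over all estimators and all equispaced schedules $t_i=iT/n$, $1\le i\le n$, $T>0$, is of order $n^{-2s/(2s+2r+1)}$.
\end{corollary}

\begin{remark}
The design condition (A3) of Comte {\it et al.} (2017) leads to a variance at least as large in order as that of the equispaced grid. It implies $(T/n)\sum_iu^2(t_i)\ge c\|u\|^2$ for all $u$ in the span of $\phi_0,\dots,\phi_{M-1}$, where $M$ is the largest model size. Taking $u=t^{M-1}e^{-t/2}$ gives $T^{2M-1}\ge c\,(2M-2)!$, and hence $T\ge cM$. Their variance $Tm^{2r}/n$ is thus at least of order $m^{2r+1}/n$, to be compared with $Z_m^2/n$.
\end{remark}

\subsection{The exact constant for $r<3/2$}

When $r<3/2$, the variance is shared by many cells and the risk has an exact asymptotic form. Write $\lambda(y)=(1-y^s)_+$ for the filter of Pinsker (1980), and define
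\begin{equation}\label{F}
y(x,\omega)=x\Big(\omega^2+\frac14\Big),\qquad
F(x)=\frac1\pi\int_0^\infty\frac{\lambda^2(y(x,\omega))}{|G(i\omega)|^2}\,d\omega,\qquad x>0 .
\end{equation}
The function $F$ is continuous and nonincreasing, positive on $(0,4)$ and zero on $[4,\infty)$. By \eqref{Gsize}, $F(x)\asymp x^{-2\alpha}$ on $(0,1]$. Hence
\[
Q=\int_0^4\sqrt{F(x)}\,dx
\]
is finite exactly when $r<3/2$. In that case $h=\sqrt F/Q$ is a probability density.

\begin{theorem}\label{t:sharp}
Let Assumption {\rm(G)} hold with $1\le r<3/2$, and let $s>0$. As $n\to\infty$,
\begin{equation}\label{sharp}
R^*(n,0,\infty)=(1+o(1))\,(1+s)\,L^{\frac2{s+1}}\Big(\frac{\sigma^2Q^2}{s\,n}\Big)^{\frac s{s+1}},
\end{equation}
and the lower bound also holds for sequential schedules. For $0<\epsilon<1$, the value \eqref{sharp} is attained within the factor $(1-\epsilon)^{-1}+o(1)$ as follows. Take
\begin{equation}\label{mstar}
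m=\Big\lfloor\big(sL^2n/(\sigma^2Q^2)\big)^{1/(2s+2)}\Big\rfloor,\qquad t_i=mx_i,\qquad
\tilde f=\sum_{k<m}\lambda\Big(\frac{k+1}m\Big)\hat f^{(k)}\phi_k,
\end{equation}
where $x_i$ is the $i/n$ quantile of the density $h_\epsilon=(1-\epsilon)h+\epsilon/8$ on $(0,8]$.
\end{theorem}

The rate in Theorem~\ref{t:rate} depends on the kernel only through $r$, whereas $h$ involves the whole function $|G(i\omega)|$. For $r=1$, the early times $t_i$ are of order $m(i/n)^4$.

\section{Unknown smoothness: a geometric schedule with penalization}\label{s:adapt}

The schedules of Section~\ref{s:known} depend on $s$ through $m$. A model size can be selected after the exam, but a fixed schedule has to serve all model sizes at once. We use the shifted geometric progression
\begin{equation}\label{geo}
t_i=n^{-1/2}\big[(8n+1)^{i/n}-1\big],\qquad i=1,\dots,n,
\end{equation}
which ends at $8\sqrt n$ and depends on $n$ only. The model size is chosen with a penalty of the type used by Comte {\it et al.} (2017):
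\begin{equation}\label{pen}
\hat m=\arg\min_{1\le m\le\sqrt n}\big\{\pen(m)-\|\widehat{\mathbf f}_m\|^2\big\},\qquad
\pen(m)=32\sigma^2\big[V_m+\rho_m^2\log(1+nm^2\rho_m^2)\big].
\end{equation}
Computing $\hat f_{\hat m}$ requires $g$ and $\sigma$, but not the values of $r$, $s$ or $L$. Let
\[
\bar\psi_n(s)=(\bar\ell_n/n)^{\frac{2s}{2s+\gamma}},\qquad
\bar\ell_n=\begin{cases}\log n,& r<3/2,\\ \log^2n,& r\ge3/2.\end{cases}
\]

\begin{theorem}\label{t:up}
Let Assumption {\rm(G)} hold and let $0<s_0<s_1$. For the schedule \eqref{geo} and all large $n$,
\[
R(\hat f_{\hat m},s)\le C\,\bar\psi_n(s)\qquad\text{for every } s\in[s_0,s_1].
\]
\end{theorem}

The next statement shows that a competing procedure can improve on this order only for a small set of smoothness values, unless it loses a power of $n$ at $s_1$.

\begin{theorem}\label{t:low}
Let Assumption {\rm(G)} hold, and let $0<s_0<s_1$ and $\epsilon>0$. There exist $c_0>0$ and $n_0$ with the following property. For $n\ge n_0$, any schedule in $\mathcal D(n,0,\infty)$ fixed in advance, and any estimator with $R(\hat f,s_1)\le n^{c_0}\bar\psi_n(s_1)$, the set
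\[
\{s\in[s_0,s_1]:\ R(\hat f,s)<c_0\,\bar\psi_n(s)\}
\]
has Lebesgue measure at most $\epsilon$.
\end{theorem}

Taking $\epsilon<s_1-s_0$ and using Theorem~\ref{t:up}, we obtain, for large $n$,
\[
\inf_{\mathcal D(n,0,\infty)}\ \inf_{\hat f}\ \sup_{s_0\le s\le s_1}\ \frac{R(\hat f,s)}{\bar\psi_n(s)}\asymp1 .
\]
For $r>3/2$ the two logarithms have different sources. One arises because the images must be shared among about $\log n$ time scales. The other arises because a bounded number of cells dominates the variance, so that adaptation is as costly as in the pointwise problem of Lepski (1990). For $r<3/2$ only the first source is present. At $r=3/2$ the best schedule for known $s$ is already spread evenly over the time scales.

\section{Discussion}\label{s:disc}

Formula \eqref{main} shows which of the three limits on an exam determines its accuracy. Suppose that the duration $T$ is large and one aims at the best order it allows, $T^{-2s}$. The scanner must then be capable of gaps of order $T^{-2s-2r}$. Running at this speed throughout would take $T^{2s+2r+1}$ images. For $r\ne3/2$, a number of order $T^{2s+\gamma}$ is necessary and sufficient. The saving is a factor of order $T$ when $r=1$, and $T^2$ when $r\ge2$.

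These conclusions concern Laguerre--Sobolev balls, the classes on which the Laguerre method is usually assessed. Their members can be rougher near zero than at later times, and they decay at infinity. A good schedule uses both features, and we make no claim for other classes. We have also assumed that the kernel and the arrival time of the bolus are known. The results give orders of magnitude and limits, and we have not measured the gain at clinical sample sizes.

Two questions are left open. One is the exact constant for $r\ge3/2$. The other is whether sequential schedules, which do not improve the rate for known $s$, can reduce the price of adaptation.

\section{Proofs}\label{s:proofs}

\subsection{Proof of Proposition \ref{p:risk}}

By the Cauchy--Schwarz inequality, for any $\mathbf c\in\mathbb R^m$,
\begin{equation}\label{cov}
\|\mathbf A_m^T\mathbf c\|^2=\sum_i\Big(\int_{J_i}\mathbf c^T\bet_m\Big)^2\le\int_0^{t_N}\Delta\,(\mathbf c^T\bet_m)^2 .
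\end{equation}
Summing over the coordinate vectors gives the bound on the trace. By \eqref{dual},
\[
\mathbf b_m=\sum_i\int_{J_i}(q(t_i)-q(t))\,\bet_m(t)\,dt-\int_{t_N}^\infty q\,\bet_m .
\]
Since $r\ge1$, relation \eqref{Gsize} and Plancherel's identity give $\|q\|+\|q'\|\le C\|f\|$. On $J_i$ we have $|q(t_i)-q(t)|^2\le|J_i|\int_{J_i}q'^2$. Hence the norm of the sum is at most
\[
\sum_i|J_i|\Big(\int_{J_i}q'^2\Big)^{1/2}\Big(\int_{J_i}\|\bet_m\|^2\Big)^{1/2}\le\|q'\|\,(\Delta_{\max}V_m)^{1/2}.
\]
By \eqref{eta1}, the squared norm of the last integral is at most $C\|q\|^29^me^{-t_N/2}$. The final assertion follows from $\|f-f_m\|\le Lm^{-s}$ and $9^me^{-7m/2}\le e^{-m}$. \qed

\subsection{Proofs of Theorem \ref{t:rate} and Corollary \ref{c:equi}}

Put $m_n=(n/\ell_n)^{1/(2s+\gamma)}\ge1$. By \eqref{Zm},
\begin{equation}\label{bal}
Z_{\lceil m_n\rceil}^2/n\asymp m_n^{-2s}=\psi_n(s).
\end{equation}

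\noindent{\bf Upper bound.} Let $m$ be the integer part of $\min\{m_n,\delta^{-1/(2s+2r)},T/8\}$, and let $m_0$ be a large constant. If $m<m_0$, the right-hand side of \eqref{main} is bounded below by a positive constant, and $\hat f=0$ suffices. Assume that $m\ge m_0$.

We have $\delta\le m^{-2}$. Also $Y_m/n\le C/Z_m\le C/m$, by \eqref{kint} and \eqref{bal}. The functions $\kappa_m(t)$ and $(t+1/m)\kappa_m(t)$ are monotone, and their values at $0$ and $8m$ are bounded below by a positive constant. So, if $m_0$ is large enough, the nondecreasing function \eqref{gap} satisfies
\begin{equation}\label{dsmall}
d(t)\le\min\{1,\ (t+1/m)/2\},\qquad 0\le t\le8m .
\end{equation}

Define $t_i$ by $\int_0^{t_i}dt/d(t)=i$ for $i\le N=\lfloor\int_0^{8m}dt/d(t)\rfloor$. Then $N\le n$, $\delta\le|J_i|\le d(t_i)\le1$ and $8m-1\le t_N\le8m\le T$. In particular the schedule belongs to $\mathcal D(n,\delta,T)$. By \eqref{dsmall}, $t_i+1/m\le2(t_{i-1}+1/m)$, so that $\Delta(t)\le2^\alpha d(t)$. Lemma~\ref{l:eta} and \eqref{kint} give
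\[
V_m\le C\int_0^{8m}\Big(\delta\kappa_m^2+\frac{Y_m}{n}\kappa_m\Big)\le C\Big(\delta m^{2r}+\frac{Z_m^2}n\Big)\le Cm^{-2s}.
\]
By Proposition~\ref{p:risk}, $R(\hat f_m,s)\le Cm^{-2s}$, which is the required bound.

\medskip\noindent{\bf Lower bound.} We use test functions attached to the cells $I_{m,l}=(l^2/m,(l+1)^2/m)$. Write $a_l=(m/l)^{r-1/2}$.

\begin{lemma}\label{l:bump}
For $1\le l\le m$ there are functions $u_{m,l}\in L_2(0,\infty)$ and $w_{m,l}\in C_c^\infty(I_{m,l})$ such that $|w_{m,l}|\le4^r$ and $g*u_{m,l}=\mu*w_{m,l}$. For every combination $u=\sum_l\theta_lu_{m,l}$,
\[
\|u\|^2\ge c\sum_l\theta_l^2a_l^2,\qquad \|u\|_s^2\le Cm^{2s}\sum_l\theta_l^2a_l^2 .
\]
\end{lemma}

The information that a schedule carries about $u_{m,l}$ is measured by
\begin{equation}\label{info}
S_{m,l}=\sum_i(\mu*w_{m,l})^2(t_i)\le C\int\#\{i:\ t_i-\tau\in I_{m,l}\}\,|\mu|(d\tau),
\end{equation}
where we used the Cauchy--Schwarz inequality. Through $\mu$, one image may carry information about many earlier cells. Nevertheless, \eqref{info} shows that
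\begin{equation}\label{budget}
\sum S_{m,l}\le Cn\quad\text{over any family of pairs $(m,l)$ with disjoint cells.}
\end{equation}

\begin{lemma}\label{l:ass}
Let $\Lambda\subset\{1,\dots,m\}$ be nonempty and put $Z=\sum_{l\in\Lambda}a_l$. If a schedule, possibly sequential, always satisfies $\sum_{l\in\Lambda}S_{m,l}\le S$, then every estimator has
$R(\hat f,s)\ge c\min\{m^{-2s},Z^2/S\}$, with $Z^2/0=\infty$.
\end{lemma}

\noindent{\bf Proof.} We use Assouad's method (see Tsybakov (2009), Chapter 2) with unequal amplitudes. Let
\[
\theta_l^2=\beta/a_l,\qquad \beta=c_1\min\{m^{-2s}/Z,\ Z/S\},\qquad
f_\xi=\sum_{l\in\Lambda}\xi_l\theta_lu_{m,l},\quad \xi\in\{-1,1\}^\Lambda .
\]
By Lemma~\ref{l:bump}, $\|f_\xi\|_s^2\le Cm^{2s}\beta Z\le L^2$ for small $c_1$. Let $\hat\xi$ minimize $\|\hat f-f_{\xi}\|$ over $\xi$. Then
\[
\|\hat f-f_\xi\|^2\ge\tfrac14\|f_{\hat\xi}-f_\xi\|^2\ge c\beta\sum_{l\in\Lambda}a_l\mathbf 1\{\hat\xi_l\ne\xi_l\}.
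\]

By the chain rule, the Kullback--Leibler divergence from the law under $\xi$ to the law with $\xi_l$ reversed is $2\theta_l^2\sigma^{-2}\EE_\xi S_{m,l}$. Let $\bar S_l$ be the average of $\EE_\xi S_{m,l}$ over $\xi$, so that $\sum_l\bar S_l\le S$. By the inequalities of Pinsker and Jensen, the average of $\PP_\xi(\hat\xi_l\ne\xi_l)$ is at least $(1-\theta_l\bar S_l^{1/2}/\sigma)/2$. Since $\sum_l(a_l\bar S_l)^{1/2}\le(ZS)^{1/2}$,
\[
R(\hat f,s)\ge c\beta Z\big(1-\sigma^{-1}\sqrt{\beta S/Z}\big).
\]
The last factor is at least $1/2$ if $c_1\le\sigma^2/4$. \qed

\medskip
Each term of \eqref{main} comes from one application of Lemma~\ref{l:ass}.

(a) Take $m=\lceil m_n\rceil$ and $\Lambda=\{1,\dots,m\}$. By \eqref{budget} we may take $S=Cn$, and \eqref{bal} gives the bound $c\psi_n(s)$.

(b) If $\delta>0$, take $m=\lceil\delta^{-1/(2s+2r)}\rceil$ and $\Lambda=\{1\}$. A translate of $I_{m,1}$ contains at most $1+3/(m\delta)\le5/(m\delta)$ of the times. By \eqref{info} we may take $S=C/(m\delta)$. Then $Z^2/S\ge c\delta m^{2r}\ge cm^{-2s}$, which gives the bound $c\delta^{s/(s+r)}$.

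(c) If $T<\infty$, take $m=\lceil T\rceil$ and $\Lambda=\{m\}$. The function $\mu*w_{m,m}$ vanishes on $[0,T]$, so $S=0$ and the bound is $cT^{-2s}$.

This proves Theorem~\ref{t:rate}. \qed

\medskip\noindent{\bf Proof of Corollary \ref{c:equi}.} For $1\le T\le n$, Theorem~\ref{t:rate} with $\delta=T/n$ bounds the risk below by
$c[(T/n)^{s/(s+r)}+T^{-2s}]\ge cn^{-2s/(2s+2r+1)}$.
For $T<1$ or $T>n$ the grid lies in $\mathcal D(n,0,1)$ or $\mathcal D(n,1,\infty)$, and the risk is at least $c$. Conversely, for large $n$ take $m=\lfloor n^{1/(2s+2r+1)}\rfloor$ and $T=8m$. Then $V_m\le Cm^{2r+1}/n$ by \eqref{eta1} and \eqref{kint}, and Proposition~\ref{p:risk} applies. \qed

\subsection{Proof of Theorem \ref{t:sharp}}

Let $m$ be given by \eqref{mstar} and put $\varsigma=\sigma^2m/n$. Then
\begin{equation}\label{cal}
L^2m^{-2s}=(1+o(1))\,\varsigma mQ^2/s,
\end{equation}
and the right-hand side of \eqref{sharp} equals $(1+o(1))(1+1/s)\varsigma mQ^2$. In this subsection constants may also depend on $\epsilon$.

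\medskip\noindent{\bf Upper bound.} Write $\lambda_k=\lambda((k+1)/m)$ and $F_m(x)=\sum_{k<m}\lambda_k^2\eta_k^2(mx)$.

\begin{lemma}\label{l:weyl}
For every $x>0$, $F_m(x)\to F(x)$ as $m\to\infty$.
\end{lemma}

By \eqref{cov}, the integrated variance of $\tilde f$ is at most
\begin{equation}\label{varint}
\varsigma m\int_0^8\frac nm\,\Delta(mx)\,F_m(x)\,dx .
\end{equation}
The density $h_\epsilon$ is continuous, nonincreasing and at least $cx^{-\alpha}$. For $x\in(x_{i-1},x_i]$ we therefore have $(n/m)\Delta(mx)\le1/h_\epsilon(x_i)\le Cx_i^\alpha$. Moreover $x_i\le x+8/(\epsilon n)\le x+Cm^{-2}$. By \eqref{eta1},
\[
F_m(x)\le\|\bet_m(mx)\|^2\le C(x+m^{-2})^{-2\alpha}.
\]
Thus the integrand in \eqref{varint} is at most $Cx^{-\alpha}$, which is integrable because $\alpha<1$. By Lemma~\ref{l:weyl} and Fatou's lemma, the upper limit of the integral is at most $\int F/h_\epsilon\le Q^2/(1-\epsilon)$.

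The same domination gives $V_m\le Cm^2/n$. Since $\Delta_{\max}\le8m/(\epsilon n)\to0$ and $t_n=8m$, Proposition~\ref{p:risk} yields $\|\mathbf b_m\|=o(m^{-s})$ uniformly on the ball. As $1-\lambda_k\le((k+1)/m)^s$ for all $k\ge0$, the bias of $\tilde f$ has norm at most $Lm^{-s}+\|\mathbf b_m\|$. Together with \eqref{cal}, this proves the upper bound.

\medskip\noindent{\bf Lower bound.} We construct a Gaussian prior for which no observation time is asymptotically more useful than those in $(0,4m)$, and bound its Bayes risk for an arbitrary schedule.

\smallskip\noindent{\it Step 1: three identities.} On the set $E=\{(x,\omega):x>0,\ \omega>0,\ y(x,\omega)<1\}$ define
\[
\Theta(x,\omega)=\frac{\lambda(y)}{h(x)|G(i\omega)|^2},\qquad
\langle\Phi\rangle=\frac1\pi\iint_E\Phi\,dx\,d\omega .
\]
Then, with $\Theta=0$ outside $E$,
\begin{equation}\label{ids}
\frac1\pi\int_0^\infty\Theta^2|G(i\omega)|^2d\omega=Q^2\ \ (0<x<4),\qquad
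\langle y^s\Theta\rangle=\frac{Q^2}s,\qquad
\langle\Theta\rangle=\Big(1+\frac1s\Big)Q^2 .
\end{equation}
The first integral is $F/h^2$. For the second, differentiation of \eqref{F} gives
$xF'(x)=-(2s/\pi)\int_0^\infty y^s\lambda(y)|G(i\omega)|^{-2}d\omega$. Hence
\[
\langle y^s\Theta\rangle=-\frac Qs\int_0^4x\,(\sqrt F)'(x)\,dx=\frac{Q^2}s,
\]
because $x\sqrt{F(x)}$ vanishes at both ends. The third follows by adding $\langle\lambda(y)\Theta\rangle=\int F/h=Q^2$.

\smallskip\noindent{\it Step 2: the prior.} Fix a small $\epsilon>0$ and let $E_\epsilon=\{x\ge\epsilon,\ \omega\ge\epsilon,\ y\le1-\epsilon\}$. This set is compact, and $\Theta$ is continuous and positive on it. Put $B=\sqrt m$ and $\omega_k=2\pi k/B$. We use the pairs of integers $(j,k)$ with $(jB/m,\omega_k)\in E_\epsilon$, and write $y_{jk}$ and $\Theta_{jk}$ for the values at these points. For any continuous $\Phi$ on $E_\epsilon$, convergence of Riemann sums gives
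\begin{equation}\label{riem}
2\sum_{j,k}\Phi_{jk}=m\big(\langle\Phi\mathbf 1_{E_\epsilon}\rangle+o(1)\big).
\end{equation}

Choose $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$ and $\int\zeta^2\ge1-\epsilon$, and set
\[
\varphi_{jk}(t)=\sqrt{2/B}\ \zeta(t/B-j)\,e^{i\omega_kt},\qquad
f_\theta=\sum_{j,k}\big(\theta_{jk}'\,\Re\varphi_{jk}+\theta_{jk}''\,\Im\varphi_{jk}\big).
\]
Without the factor $\zeta$, the real and imaginary parts are orthonormal on $[jB,(j+1)B]$. So the Gram matrix $\boldsymbol\Gamma$ of the functions $\Re\varphi_{jk},\Im\varphi_{jk}$ satisfies $\boldsymbol\Gamma\preceq\mathbf I$. Let all coordinates of $\theta$ be independent centered Gaussian variables, with variance $\varsigma\Theta_{jk}y_{jk}^{-s}$ for both $\theta'_{jk}$ and $\theta''_{jk}$.

\smallskip\noindent{\it Step 3: the prior concentrates on the ball.} With $D=d/dt$, the operator
$\mathcal M=m^{-1}(-tD^2-D+t/4+1/2)$ satisfies $\mathcal M\phi_k=m^{-1}(k+1)\phi_k$; see \eqref{ode}. On the support of $f_\theta$ its coefficients and their derivatives are bounded. On each block, $f_\theta$ is $\zeta(t/B-j)$ times a trigonometric polynomial with bounded frequencies. Hence $\|\mathcal M^Kf_\theta\|\le C_K\|\theta\|$ for every integer $K\ge0$. Fixing $K>s$, we get
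\begin{equation}\label{lip}
\|f_\theta\|_s\le Cm^s\|\theta\| .
\end{equation}

Since $t/m=jB/m+O(B/m)$ on the $j$th block, we also have
$\|(\mathcal M-y_{jk})\varphi_{jk}\|=O(B/m+1/B)=o(1)$, uniformly in $j,k$. For each $\beta>0$ there is $C_\beta$ such that
\[
z^{2s}\le y^{2s}+\beta+C_\beta(z-y)^2+\beta z^{2K},\qquad z\ge0,\quad 0\le y\le1 .
\]
Apply this to the eigenvalues $z$ of $\mathcal M$ and sum against the squared moduli of the Laguerre coefficients of $\varphi_{jk}$. As $\|\varphi_{jk}\|^2\le2$ and $\beta$ is arbitrary, $m^{-2s}\|\varphi_{jk}\|_s^2\le2y_{jk}^{2s}+o(1)$ uniformly. By \eqref{riem},
\[
\EE\|f_\theta\|_s^2\le m^{2s}\varsigma m\big(\langle y^s\Theta\mathbf 1_{E_\epsilon}\rangle+o(1)\big).
\]
By \eqref{cal} and \eqref{ids}, the right-hand side has a limit strictly below $L^2$. By \eqref{lip}, $\|f_\theta\|_s$ is a Lipschitz function of the standardized coordinates with constant $Cm^s\sqrt\varsigma\le Cm^{-1/2}$. Gaussian concentration gives $\PP(\|f_\theta\|_s>L)\le e^{-cm}$ for large $n$.

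We may assume $\|\hat f\|\le L$, since projection onto this $L_2$ ball does not increase $R(\hat f,s)$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{bayes}
R(\hat f,s)\ge\EE\|\hat f-f_\theta\|^2-Ce^{-cm},
\end{equation}
where the expectation is over both $\theta$ and the noise.

\smallskip\noindent{\it Step 4: the value of one image.} We claim that
\begin{equation}\label{one}
\sup_{t\ge0}\ \sum_{j,k}\Theta_{jk}^2\,|(g*\varphi_{jk})(t)|^2\le Q^2+o(1).
\end{equation}
Indeed,
\[
\sqrt{B/2}\,e^{-i\omega_kt}(g*\varphi_{jk})(t)=\int_0^\infty g(\tau)e^{-i\omega_k\tau}\,\zeta\Big(\frac{t-\tau}B-j\Big)\,d\tau .
\]
For each real $z$, the sequence $(\zeta(z-j))_j$ has at most one nonzero entry. So the displayed sequence, indexed by $j$, differs from $(G(i\omega_k)\zeta(t/B-j))_j$ by at most
$C\int|g(\tau)|\min(1,\tau/B)\,d\tau=o(1)$ in Euclidean norm, uniformly in $t$ and $k$. There are $O(B)$ values of $k$. Hence the sum in \eqref{one} is at most
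\[
\max_j\ \frac2B\sum_k\Theta_{jk}^2|G(i\omega_k)|^2+o(1).
\]
The sections of $E_\epsilon$ at fixed $x$ are intervals, and $\Theta^2|G|^2$ is uniformly continuous on $E_\epsilon$. The first identity in \eqref{ids} now gives \eqref{one}.

\smallskip\noindent{\it Step 5: the Bayes risk.} Write $(g*f_\theta)(t)=\theta^T\mathbf x(t)$, and let $\boldsymbol\Sigma$ be the prior covariance. For fixed and sequential schedules alike, the posterior of $\theta$ is Gaussian with precision matrix
$\mathbf H=\boldsymbol\Sigma^{-1}+\sigma^{-2}\sum_i\mathbf x(t_i)\mathbf x(t_i)^T$.
Therefore $\EE\|\hat f-f_\theta\|^2\ge\EE\Tr(\boldsymbol\Gamma\mathbf H^{-1})$.

Let $\mathbf C$ be the diagonal matrix with entry $\varsigma\Theta_{jk}$ for both coordinates of the pair $(j,k)$. From $(\mathbf H^{-1}-\mathbf C)\mathbf H(\mathbf H^{-1}-\mathbf C)\succeq0$ and $0\preceq\boldsymbol\Gamma\preceq\mathbf I$ we get
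\[
\Tr(\boldsymbol\Gamma\mathbf H^{-1})\ge2\Tr(\boldsymbol\Gamma\mathbf C)-\Tr(\mathbf C\boldsymbol\Sigma^{-1}\mathbf C)-\sigma^{-2}\sum_i\|\mathbf C\mathbf x(t_i)\|^2 .
\]
Use $\|\varphi_{jk}\|^2\ge2(1-\epsilon)$ and \eqref{riem} for the first term, \eqref{riem} and \eqref{ids} for the second, and \eqref{one} with $n\varsigma^2/\sigma^2=\varsigma m$ for the third. Uniformly over schedules,
\[
\Tr(\boldsymbol\Gamma\mathbf H^{-1})\ge\varsigma m\big[2(1-\epsilon)\langle\Theta\mathbf 1_{E_\epsilon}\rangle-Q^2/s-Q^2-o(1)\big].
\]
Let $n\to\infty$ and then $\epsilon\to0$. By \eqref{ids}, the bracket tends to $(1+1/s)Q^2$. In view of \eqref{bayes}, this proves the lower bound. \qed

\subsection{Proofs of Theorems \ref{t:up} and \ref{t:low}}

Put $\bar m_n(s)=(n/\bar\ell_n)^{1/(2s+\gamma)}$, so that
\begin{equation}\label{bal2}
\bar\psi_n(s)=\bar m_n(s)^{-2s}=\bar m_n(s)^\gamma\,\bar\ell_n/n .
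\end{equation}

\noindent{\bf Proof of Theorem \ref{t:up}.} Let $\|f\|_s\le L$, and write
\[
\mathbf d_m=\widehat{\mathbf f}_m-\mathbf f_m,\qquad U=\max_{m\le\sqrt n}\big(\|\mathbf d_m\|^2-\pen(m)/4\big)_+ .
\]
Fix $m\le\sqrt n$. If $\hat m\ge m$, then \eqref{pen} gives
\[
4\|\mathbf d_{\hat m}\|^2-4U\le\pen(\hat m)\le\pen(m)+\|\hat f_{\hat m}-\hat f_m\|^2\le\pen(m)+2\|f-f_m\|^2+2\|\mathbf d_{\hat m}\|^2,
\]
while $\|\hat f_{\hat m}-f\|^2\le\|f-f_m\|^2+\|\mathbf d_{\hat m}\|^2$. If $\hat m<m$, then \eqref{pen} gives $\|\hat f_m-\hat f_{\hat m}\|^2\le\pen(m)$, and we use the triangle inequality. In both cases
\begin{equation}\label{oracle}
\|\hat f_{\hat m}-f\|^2\le2\|f-f_m\|^2+3\pen(m)+2U .
\end{equation}

For the schedule \eqref{geo}, $|J_i|=(t_{i-1}+n^{-1/2})[(8n+1)^{1/n}-1]$. Thus
\begin{equation}\label{geogap}
\Delta(t)\le C\,\frac{\log n}n\Big(t+\frac1m\Big)\quad\text{for all }m\le\sqrt n,\qquad \Delta_{\max}\to0 .
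\end{equation}
By Proposition~\ref{p:risk}, $\|\mathbf b_m\|^2\le\sigma^2V_m+Ce^{-\sqrt n}$ for large $n$ and all $m\le\sqrt n$. Gaussian concentration gives
$\PP(\|\mathbf A_m\boldsymbol\varepsilon\|^2>2V_m+4\rho_m^2z)\le e^{-z}$ for $z>0$. Integrating from $z_m=\log(1+nm^2\rho_m^2)$, we find
\[
\EE U\le Ce^{-\sqrt n}+8\sigma^2\sum_m\rho_m^2e^{-z_m}\le C/n .
\]

It remains to bound the penalty. By \eqref{cov}, \eqref{geogap} and \eqref{eta2}, $\rho_m^2\le Cm^{2r-1}(\log n)/n$, and so $z_m\le C\log n$. For $V_m$, use the first bound in \eqref{eta1} on $[0,7m]$ and the second beyond $7m$:
\[
V_m\le C\,\frac{\log n}n\Big(1+m^2\int_0^7(x+m^{-2})^{1/2-r}dx\Big).
\]
Consequently
\[
\pen(m)\le C\,\frac{\log n}n\big(m^2+m^{2r-1}\log n\big).
\]
Take $m=\lceil\bar m_n(s)\rceil$, which lies between $n^c$ and $\sqrt n$ for large $n$. If $r<3/2$ the first term in parentheses dominates, and otherwise the second does. Hence $\pen(m)\le Cm^\gamma\bar\ell_n/n$. The theorem follows from \eqref{bal2} and \eqref{oracle}. \qed

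\medskip\noindent{\bf Proof of Theorem \ref{t:low}.} For $r=3/2$ we have $\bar\psi_n=\psi_n$, and part (a) of the lower bound in Theorem~\ref{t:rate} applies uniformly in $s\in[s_0,s_1]$. Let $r\ne3/2$. Constants may now depend on $\epsilon$.

For $j\ge1$ and $m=4^j$, let $\Lambda_j=\{m/2,\dots,m-1\}$ if $r<3/2$, and $\Lambda_j=\{1\}$ if $r>3/2$. The corresponding cells lie in $(m/4,m)$ in the first case and in $(1/m,4/m)$ in the second, so they are disjoint across $j$. By \eqref{budget}, the numbers $S_j=\sum_{l\in\Lambda_j}S_{4^j,l}$ satisfy $\sum_jS_j\le Cn$. Hence, for any $A>0$, at most $CA^{-1}\log n$ indices have $S_j>An/\log n$.

Put $j(s)=\lceil\log_4\bar m_n(s)\rceil$. Each value of $j(s)$ is taken on a subinterval of $[s_0,s_1]$ of length at most $C/\log n$. We can therefore fix $A$ so that
\begin{equation}\label{good}
S_{j(s)}\le An/\log n
\end{equation}
for all $s$ outside a set of measure $\epsilon/2$. Take such an $s$, with $s\le s_1-\epsilon/2$, and let $m=4^{j(s)}\asymp\bar m_n(s)$.

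If $r<3/2$, Lemma~\ref{l:ass} with $\Lambda=\Lambda_{j(s)}$ and $Z\ge m/2$ gives
\[
R(\hat f,s)\ge c\min\{m^{-2s},\ m^2(\log n)/n\}\ge c\,\bar\psi_n(s).
\]

If $r>3/2$, we use the two-point argument of Lepski (1990) and Brown and Low (1996). There is $\beta>0$, independent of $s$, such that $\bar\psi_n(s_1)\le n^{-3\beta}\bar\psi_n(s)$ for large $n$. Let $f=\theta u_{m,1}$ with $\theta^2=c_1(\log^2n)/n$. By Lemma~\ref{l:bump} and \eqref{bal2}, a small enough $c_1$ ensures that $\|f\|_s\le L$ and $c_1A\le\beta\sigma^2$, while $\|f\|^2\ge c\,\bar\psi_n(s)$.

By \eqref{good}, the likelihood ratio $d\PP_f/d\PP_0$ has second moment $\exp(\theta^2S_{m,1}/\sigma^2)\le n^\beta$ under $\PP_0$. If $c_0\le\beta$, then
\[
(\EE_f\|\hat f\|)^2\le n^\beta\,\EE_0\|\hat f\|^2\le n^\beta R(\hat f,s_1)\le n^{-\beta}\bar\psi_n(s)\le\|f\|^2/4
\]
for large $n$. Therefore $R(\hat f,s)\ge(\|f\|-\EE_f\|\hat f\|)^2\ge\|f\|^2/4\ge c\,\bar\psi_n(s)$. Decreasing $c_0$ if necessary completes the proof. \qed

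\appendix
\section{Supplementary materials}

\subsection{Facts about Laguerre functions}

Let $\chi_k(t)=e^{-t/2}L_k^{(r)}(t)$, where $L_k^{(r)}$ is the generalized Laguerre polynomial, and let $N_k=\Gamma(k+r+1)/k!$. Then $N_k/(k+1)^r\to1$. The following facts are in Szeg\H o (1975), Chapter V. They also hold for $r=0$, where $\chi_k=\phi_k$.

The functions $\chi_k/\sqrt{N_k}$ form an orthonormal basis of $L_2(t^rdt)$, and
\begin{equation}\label{ode}
\mathcal A\chi_k=\Big(k+\frac{r+1}2\Big)\chi_k,\qquad \mathcal Av=-t^{-r}(t^{r+1}v')'+\frac t4\,v .
\end{equation}
For $|z|<1$,
\begin{equation}\label{gen}
\sum_k\chi_k(t)z^k=(1-z)^{-r-1}e^{-pt},\qquad p=p(z)=\frac{1+z}{2(1-z)} .
\end{equation}
For $0<z<1$, the Hille--Hardy formula states that
\begin{equation}\label{HH}
K_z(t,t'):=\sum_k\frac{\chi_k(t)\chi_k(t')}{N_k}z^k
=\frac{(tt'z)^{-r/2}}{1-z}\exp\Big\{-\frac{(t+t')(1+z)}{2(1-z)}\Big\}\,\mathrm I_r\Big(\frac{2\sqrt{tt'z}}{1-z}\Big).
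\end{equation}
The modified Bessel function satisfies $\mathrm I_r(X)=O(X^r)$ at zero and $\mathrm I_r(X)\sim e^X/\sqrt{2\pi X}$ at infinity. So $\mathrm I_r(X)\le CX^r(1+X)^{-r-1/2}e^X$. Since $2\sqrt z\le1+z$, it follows that
\begin{equation}\label{diag}
K_z(t,t)\le C(1-z)^{-r-1}\Big(1+\frac{2t\sqrt z}{1-z}\Big)^{-r-1/2}.
\end{equation}

\subsection{Proofs of supplementary lemmas}

\noindent{\bf Proof of Lemma \ref{l:eta}.} By \eqref{gen} with $r=0$, the series $\sum_kf^{(k)}z^k$ is $(1-z)^{-1}$ times the Laplace transform of $f$ at $p(z)$. Hence the first column of $\mathbf G_m$ consists of the Taylor coefficients of $G(p(z))$, and $\sum_kq^{(k)}z^k=G(p(z))\sum_kf^{(k)}z^k$. These are Lemmas 3 and 1 of Comte {\it et al.} (2017).

Since $p+1/2=(1-z)^{-1}$, Assumption (G) gives $1/G(p)=(1-z)^{-r}\int e^{-p\tau}\nu(d\tau)$. In particular $\mathbf G_m$ is invertible, and
\[
\sum_k\eta_k(t)z^k=\frac{e^{-pt}}{(1-z)G(p)}=(1-z)^{-r-1}\int e^{-p(t+\tau)}\nu(d\tau).
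\]
Extracting coefficients by Cauchy's formula, we obtain
\begin{equation}\label{shift}
\eta_k(t)=\int\chi_k(t+\tau)\,\nu(d\tau).
\end{equation}

Only shifts $\tau\ge0$ occur. The bounds in \eqref{eta1} decrease in $t$, and the weight in \eqref{eta2} increases. By Minkowski's inequality, it is thus enough to prove the lemma with $\chi_k$ in place of $\eta_k$.

Taking $z=e^{-1/m}$ in \eqref{diag} gives
\[
\sum_{k<m}\chi_k^2(t)\le Cm^rK_z(t,t)\le Cm^{2r+1}(1+mt)^{-r-1/2}=C\kappa_m^2(t).
\]
On the circle $|z|=1/3$ we have $\Re p\ge1/4$. Cauchy's estimate in \eqref{gen} gives $|\chi_k(t)|\le C3^ke^{-t/4}$, and \eqref{eta1} follows.

For \eqref{eta2}, let $v=\sum_{k<m}c_k\chi_k$. On $[0,1/m]$ we have $v^2\le Cm^{2r+1}$, so this interval contributes at most $Cm^{2r-1}$. For $t\ge1/m$ we have $t+1/m\le2m^{r-1}t^r$, and $\int t^rv^2=\sum_kc_k^2N_k\le Cm^r$. \qed

\medskip\noindent{\bf Proof of Lemma \ref{l:bump}.} The proof uses the fact that Laguerre systems diagonalize fractional integration between weighted spaces; see Gorenflo and Vu Kim Tuan (1995). Bump functions controlled through the Laguerre operator also appear in Solodky and Volynets (2027).

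Fix a nonzero $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$, and put
\[
v_l(t)=\Big(\frac m{l^2}\Big)^r\zeta\Big(\frac{mt-l^2}{2l+1}\Big),\qquad w_{m,l}(t)=t^rv_l(t).
\]
Then $w_{m,l}\in C_c^\infty(I_{m,l})$ and $|w_{m,l}|\le4^r$. For an integer $K>r$, let $u_{m,l}=e_{K-r}*(D+1/2)^Kw_{m,l}$. This function is square integrable and $e_r*u_{m,l}=w_{m,l}$. Hence $g*u_{m,l}=\mu*w_{m,l}$.

Let $v=\sum_l\theta_lv_l$. Denote the norm of $L_2(t^rdt)$ by $|\cdot|_r$, and the coefficients of $v$ in the basis $\chi_k/\sqrt{N_k}$ by $\tilde v_k$. Formulas \eqref{dual} and \eqref{shift} for the kernel $e_r$ give $u^{(k)}=\int t^rv\chi_k=\sqrt{N_k}\,\tilde v_k$. Thus
\begin{equation}\label{spec}
\|u\|_s^2\asymp\sum_k\Big(k+\frac{r+1}2\Big)^{2s+r}\tilde v_k^2,
\end{equation}
and the same holds for $s=0$.

In the variable $x=(mt-l^2)/(2l+1)\in(0,1)$,
\[
\frac{\mathcal A}m=-\frac{l^2+(2l+1)x}{(2l+1)^2}\frac{d^2}{dx^2}-\frac{r+1}{2l+1}\frac d{dx}+\frac{l^2+(2l+1)x}{4m^2}.
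\]
The coefficients are affine in $x$ and bounded uniformly in $1\le l\le m$. The weight $t^r$ varies by a factor of at most $4^r$ on $I_{m,l}$. Therefore $|\mathcal A^Kv_l|_r\le C_Km^K|v_l|_r$ for every integer $K\ge0$. Integration by parts and Poincar\'e's inequality on $I_{m,l}$ give
\[
\int t^rv_l\,\mathcal Av_l\ge\int t^{r+1}v_l'^2\ge4^{-r}\,\frac{l^2}m\Big(\frac{\pi m}{2l+1}\Big)^2|v_l|_r^2\ge4^{-r}m\,|v_l|_r^2 .
\]
The operator $\mathcal A$ is local and the cells are disjoint, so both bounds extend to $v$.

For $v\ne0$, regard $\tilde v_k^2/|v|_r^2$ as a probability distribution on the eigenvalues of $\mathcal A/m$. Its first moment is bounded below, and each of its moments is bounded above. As $r\ge1$, Jensen's inequality and \eqref{spec} give
\[
\|u\|^2\ge cm^r|v|_r^2,\qquad \|u\|_s^2\le Cm^{2s+r}|v|_r^2 .
\]
Finally, $|v|_r^2=\sum_l\theta_l^2|v_l|_r^2$ and $m^r|v_l|_r^2\asymp m^r(m/l^2)^r(l/m)=a_l^2$. \qed

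\medskip\noindent{\bf Proof of Lemma \ref{l:weyl}.} Fix $x,\beta>0$ and $\tau,\tau'\ge0$. Put $z=e^{-\beta/m}$, $t=mx+\tau$ and $t'=mx+\tau'$. In \eqref{HH} the argument $X$ of the Bessel function is asymptotic to $2m^2x/\beta$. The exponent in \eqref{HH} plus $X$ equals
\[
-\frac{(t+t')(1-\sqrt z)^2+2\sqrt z(\sqrt t-\sqrt{t'})^2}{2(1-z)}\ \longrightarrow\ -\frac{\beta x}4-\frac{(\tau-\tau')^2}{4\beta x}.
\]
Consequently
\[
m^rK_z(t,t')\to\frac{x^{-r}}{\sqrt{4\pi\beta x}}\exp\Big\{-\frac{\beta x}4-\frac{(\tau-\tau')^2}{4\beta x}\Big\}
=\frac{x^{-r}}{2\pi}\int_{\mathbb R}e^{i\omega(\tau-\tau')}e^{-\beta y(x,\omega)}d\omega .
\]
By \eqref{diag} and the Cauchy--Schwarz inequality, the series defining $m^rK_z(t,t')$ converges absolutely, with a bound independent of $m,\tau,\tau'$. We may therefore integrate against $\nu(d\tau)\nu(d\tau')$ and pass to the limit. Use \eqref{shift} and the identity
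$|\int e^{i\omega\tau}\nu(d\tau)|^2=(\omega^2+1/4)^{-r}|G(i\omega)|^{-2}$. With $y=y(x,\omega)$, this gives
\[
\sum_{k\ge0}\frac{m^r}{N_k}\eta_k^2(mx)\,e^{-\beta(k+1)/m}\to\frac1\pi\int_0^\infty\frac{y^{-r}e^{-\beta y}}{|G(i\omega)|^2}\,d\omega .
\]

Both sides are Laplace transforms, in $\beta$, of positive measures on $[0,\infty)$. Convergence of the transforms for all $\beta>0$ implies vague convergence of the measures (Feller (1971), Section XIII.1, Theorem 2a). Integrating the continuous, compactly supported function $y^r\lambda^2(y)$, we get
\[
\sum_{k<m}\frac{(k+1)^r}{N_k}\,\lambda_k^2\,\eta_k^2(mx)\to F(x).
\]
The factor $(k+1)^r/N_k$ can be removed. Indeed, it tends to one as $k\to\infty$, all terms are nonnegative, and $\eta_k(mx)\to0$ for each fixed $k$ by \eqref{eta1}. \qed

\end{document}
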